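# Joint Asymptotic Normality for Monotone Penalized Estimating Functions With Proportionally Many Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized estimating functions that are monotone but need not be continuous or derived from an objective function. For Gaussian predictors, we prove a finite-sample comparison, valid for every event, between a root and the root of a Gaussian sequence equation. We then let the number of predictors be proportional to the sample size. Under one-sided strong monotonicity and nondegeneracy conditions, the entire bias-corrected estimator is a randomly scaled normal vector, up to an error whose Euclidean norm tends to 0 although each coordinate fluctuates at order 1. We verify the conditions for the elastic net Gehan estimator with censored responses, and for the LASSO with strongly monotone Lipschitz scores, including weighted complete-case scores. Censoring and missingness may depend on a fixed number of linear combinations of the predictors, and a bias remains in those directions. A weaker approximation holds for every root of a truncated Buckley–James equation with the elastic net penalty.

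**Keywords:** Accelerated failure time model; Gaussian comparison; Missing data; Monotone operator; Simultaneous inference; Variable selection.

## 1. INTRODUCTION

When there are about as many predictors as subjects and many effects are weak, variable selection makes errors. Inference then requires the joint distribution of all the estimated coefficients, whether selected or not.

Consider the model

$$Y_i=\beta_0^Tx_i+\varepsilon_i,\qquad x_i\sim N(0,\Sigma/n),\qquad i=1,\dots,n, \tag{1}$$

with $d$ predictors. On this scale, the standard error of one coefficient is of order 1. With censored or incomplete data, $\beta_0$ is usually estimated through an estimating function, which may be discontinuous and may not be a gradient. Johnson, Lin, and Zeng (2008) penalized such functions and established an oracle property for fixed $d$. Their penalty condition excludes the LASSO and the elastic net (EN). Gauss and Nagler (2024) allowed $d$ to diverge for continuous estimating functions, in regimes where consistent estimation remains possible.

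For $d$ proportional to $n$, the available theory mainly concerns minimizers of convex objective functions (Bayati and Montanari 2012; El Karoui et al. 2013). A principal tool is Gordon's (1988) inequality in its convex form (Thrampoulidis, Oymak, and Hassibi 2014), which compares optimal values. Miolane and Montanari (2021) and Celentano, Montanari, and Wei (2023) used it to approximate Lipschitz statistics of the LASSO. Their accuracy corresponds to a Euclidean error of order $n^{1/4}$ on the scale of (1). Li and Wei (2024) obtained $n^{1/6}\log n$ for approximate message passing, and Reeves (2025) obtained order 1 for a fixed number of iterations of a first-order algorithm. Bellec and Zhang (2023) and Louart (2026) proved normality of linear contrasts of convex estimators.

The closest work without an objective function is that of Panahi (2026), who compared the unique nondegenerate zeros of smooth Gaussian fields. His application to training algorithms involves an added perturbation, which he conjectured could be removed in finite samples by analytic continuation.

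In this article we compare the roots of arbitrary maximal monotone equations with Gaussian design. Under conditions C.1–C.4 of Section 3, we deduce a normal approximation to the whole vector with Euclidean error $O_p(n^{-c})$ for some $c>0$. The error can vanish because the few scalars that standardize the estimator are allowed to be random. This accuracy determines the limit law of the largest standardized coefficient, which an error of order 1 does not.

Section 2 describes the estimating functions, and Section 3 states the results. Section 4 treats inference after selection, and Section 5 discusses limitations. The proofs are in the appendixes.

## 2. MONOTONE PENALIZED ESTIMATING FUNCTIONS

### 2.1 General Setting

We write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt n$, and $\langle x,x'\rangle=x^Tx'/n$. The symbols $c$ and $C$ denote positive constants free of $n$, and $\gamma$ is standard Gaussian measure. The probability space is enlarged when needed.

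A set-valued map is *monotone* if $\langle\Delta x,\Delta x^*\rangle\ge0$ for any two points $(x,x^*)$ of its graph, where $\Delta$ denotes their difference. It is *strongly monotone* if this product is at least $c\|\Delta x\|^2$, and *maximal* if it has no proper monotone extension. We use standard facts from Rockafellar and Wets (1998, chap. 12).

Let $y$ and $X$ contain the observed responses and predictors of the $n_1\le n$ subjects used. Let $\psi$ and $Q$ be maximal monotone. A root $\hat\beta$ of the penalized estimating equation satisfies

$$U=X^Tv\in Q(\hat\beta),\qquad v\in\psi(y-X\hat\beta). \tag{2}$$

Set values fill in the jumps of the score and the penalty. In the applications, $Q(\beta)=\lambda_1\partial|\beta|_1+\lambda_2\beta$ with $\lambda_1>0$ and $\lambda_2\ge0$ fixed. This is the LASSO if $\lambda_2=0$ and the EN otherwise.

The observation mechanism may depend on $x_i$ through $\Gamma^Tx_i$, where $\Gamma$ is $d\times m$ of fixed rank $m\ge0$. Let $(O_1,O_2)$ be orthogonal, with $O_1$ spanning the columns of $\Sigma^{1/2}\Gamma$. Put

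$$Z=X\Sigma^{-1/2}O_1,\quad G=X\Sigma^{-1/2}O_2,\quad e=y-X\beta_0,\quad \Sigma^{1/2}(\beta-\beta_0)=O_1\alpha+O_2u.$$

In our applications, conditionally on $\mathcal F=\sigma(e,Z,\psi)$, the matrix $G$ is $n_1\times d_1$ with independent $N(0,1/n)$ entries, where $d_1=d-m$.

Define $(q,w)\in M(u,v)$ if, for some $\alpha$ and $r$,

$$U:=\Sigma^{1/2}(O_1Z^Tv+O_2q)\in Q(\beta),\qquad v\in\psi(r),\qquad w=r-e+Z\alpha. \tag{3}$$

The operator $M$ is monotone, because

$$\mathcal D:=\langle\Delta u,\Delta q\rangle+\langle\Delta v,\Delta w\rangle=\langle\Delta\beta,\Delta U\rangle+\langle\Delta v,\Delta r\rangle. \tag{4}$$

Equation (2) is the case $\zeta=0$ of

$$(q-G^Tv,\ w+Gu)=\zeta,\qquad(q,w)\in M(u,v). \tag{5}$$

### 2.2 Application to Censored Data

Let $T_i$ be a censoring variable, $y_i=\min(Y_i,T_i)$, and $\delta_i=I(Y_i\le T_i)$. The discontinuous Gehan score (Fygenson and Ritov 1994) is $\psi=\partial\rho$, where

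$$\rho(r)=n^{-1}\sum_{i,j}\delta_i(r_j-r_i)_+.$$

For fixed $B>0$, let $\mathcal I$ be the class of nondecreasing functions with $\max(x,-B)\le\mu(x)\le\max(x,B)$. The *imputation score* for $\mu\in\mathcal I$ is

$$\psi_i(r)=\delta_ir_i+(1-\delta_i)\mu(r_i),$$

with jumps filled in.

Buckley and James (1979) estimate the imputation function from the residuals. Let $\hat m_r(x)$ be the mean above $x$ of the Kaplan–Meier distribution of $(r_i,\delta_i)$, with the largest residual treated as uncensored. Set $\hat m_r(x)=x$ for $x\ge\max_i r_i$. The *truncated Buckley–James score* uses

$$\mu_r(x)=\max[x,\,-B,\,\min\{\hat m_r(x),B\}].$$

This score need not be monotone in $r$. We define its roots by (2), with $v$ in the convex hull of the limit points of the score at $y-X\hat\beta$.

### 2.3 Application to Missing Data

Retain the complete cases, and let $\pi_i\in[c,1]$ be the probability of being complete. The weighted score is $\psi_i(r)=r_i/\pi_i$. Dependence of $\pi_i$ on the response and on a fixed number of predictors is accommodated by including $\beta_0$ and the corresponding unit vectors in the column space of $\Gamma$.

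More generally, we allow any strongly monotone, Lipschitz $\psi$ with $\psi(0)=0$ that is independent of $G$. An example is $\psi(r)=V\phi(r)$, where $V$ is a well-conditioned working precision matrix and $\phi$ acts coordinatewise with derivative sufficiently near 1. This score is generally not a gradient.

## 3. DISTRIBUTIONAL RESULTS

In Theorems 1 and 2, $M$ is any nonrandom maximal monotone operator on $\mathbb R^{d_1+n_1}$, not necessarily of the form (3), and $G$ has independent $N(0,1/n)$ entries. Let $\xi=(g,h)\sim\gamma$. For $u,v\ne0$, put

$$\sigma=\|u\|,\quad\tau=\|v\|,\quad\bar u=u/|u|,\quad\bar v=v/|v|,\quad a=\langle h,v\rangle/\tau,\quad b=\langle g,u\rangle/\sigma.$$

The *sequence equation* is

$$\Big(q+\frac{a\tau}{\sigma}u-\tau g,\ \ w+\frac{b\sigma}{\tau}v-\sigma h\Big)=\zeta,\qquad(q,w)\in M(u,v),\quad a,b>0. \tag{6}$$

When an objective function exists, (6) is the stationarity condition of Gordon's auxiliary problem.

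**Theorem 1.** *For every maximal monotone $M$ and all $n_1,d_1$, the following results hold.*

*a. For Lebesgue-almost every $\zeta$, each of (5) and (6) has almost surely at most one root. There is a weight $L$, given by (A.3), with $0\le L\le\sqrt{2\pi}(|g|+|h|)$, such that*

$$P\{(5)\text{ has a root in }\mathcal E\}=E\big[L\,I\{(6)\text{ has a root in }\mathcal E\}\big]$$

*for every Borel set $\mathcal E$ of graph points with $u,v\neq0$.*

*b. Let $\zeta=0$. Let $\Omega$ be the event that the root set of (5) is nonempty and bounded and has no point with $u=0$ or $v=0$. On $\Omega$ there are a root and random $\kappa,\nu\ge0$ such that*

$$\hat\xi=\Big(\frac{q+\kappa u}{\tau},\ \frac{w+\nu v}{\sigma}\Big) \tag{7}$$

*satisfies $P(\Omega,\ \hat\xi\in\mathcal E)\le\sqrt{2\pi}\int_{\mathcal E}(|g|+|h|)\,d\gamma$ for every Borel set $\mathcal E$.*

Now let $M$ depend on $n$, with $n_1/n,\ d_1/n\in[c,C]$ and $\zeta=0$. We impose the following conditions on $M$ and a compact subset $\mathcal G$ of its graph.

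C.1. On $\mathcal G$, we have $\sigma,\tau\in[c,C]$ and $\|q\|,\|w\|\le C$. With probability tending to 1, (5) has a root, and every graph point within $\|\cdot\|$-distance $c$ of a root belongs to $\mathcal G$.

C.2. Either $\mathcal D\ge c\|\Delta u\|^2$ throughout the graph, or $\mathcal D\ge c\|\Delta v\|^2$ throughout the graph.

C.3. For any two points of $\mathcal G$,

$$(\Delta\sigma)^2+(\Delta\tau)^2\le C\{\mathcal D+|\Delta\bar u|^2+|\Delta\bar v|^2+\|\Delta(q/\tau)\|^2+\|\Delta(w/\sigma)\|^2\}.$$

C.4. Outside a set of $\gamma$-probability $o(n^{-1/2})$, every point of $\mathcal G$ that solves (6) for some $|\zeta|\le1$ has $a,b\ge c$.

**Remark 1.** Condition C.2 may be supplied by either the penalty or the score. Condition C.3 says that the equation identifies the two scales $\sigma$ and $\tau$. Condition C.4 excludes estimators or scores that barely respond to noise. None of the conditions requires differentiability or an objective function.

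**Theorem 2.** *Under conditions C.1–C.4, with probability tending to 1 there are a root of (5) and random $\kappa,\nu\in[c,C]$ for which the vector (7) has the following properties.*

*a. There is $\xi\sim\gamma$ such that $|\hat\xi-\xi|=O_p(n^{-c})$ for some $c>0$.*

*b. The law of $\hat\xi$ is contiguous to $\gamma$; that is, $\gamma(\mathcal E_n)\to0$ implies $P(\hat\xi\in\mathcal E_n)\to0$.*

*c. Each of $\sigma,\tau,\kappa,\nu$ is within $O_p(n^{-1/2})$ of a nonrandom sequence.*

**Remark 2.** The norm in part a is not normalized. The sum of the squared errors over all $n_1+d_1$ coordinates tends to 0.

For the applications we use the following conditions.

D.1. The ratio $d/n$ and the eigenvalues of $\Sigma$ lie in $[c,C]$, and $\|\beta_0\|\le C$.

D.2. The subjects are independent and identically distributed. The error is independent of $x_i$, with density and fourth moment bounded by $C$.

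D.3. With missing data, the probability of being complete given $(\varepsilon_i,x_i)$ depends only on $(\varepsilon_i,\Gamma^Tx_i)$ and is at least $c$. With censored data, $\beta_0$ is in the column space of $\Gamma$, $P(\delta_i=1)\ge c$, and $ET_i^4\le C$. Moreover, the density of $T_i$ given $(\varepsilon_i,x_i)$ depends only on $\Gamma^Tx_i$ and is at most $C$.

**Corollary 1.** *Assume D.1–D.3, and consider one of these cases:*

*(i) the LASSO with a score from Section 2.3;*

*(ii) the EN with the Gehan score;*

*(iii) the EN with the imputation score for a fixed $\mu\in\mathcal I$.*

*With $\tau=\|v\|$, there are random $\kappa\in[c,C]$ and $\theta\in\mathbb R^m$ such that, with probability tending to 1,*

$$\hat\beta+\kappa^{-1}\Sigma^{-1}U=\beta_0+\Gamma\theta+\frac{\tau}{\kappa}\Sigma^{-1/2}\hat g. \tag{8}$$

*The law of $\hat g$ is contiguous to $N(0,I_d)$, and $|\hat g-g|=O_p(n^{-c})$ for some $g\sim N(0,I_d)$.*

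**Remark 3.** No sparsity is assumed, and $d$ may exceed $n$. The bias $\Gamma\theta$ vanishes in coordinate $j$ whenever row $j$ of $\Gamma$ is zero.

**Theorem 3.** *Assume D.1–D.3 with censored data. Every measurable choice of a root of the EN-penalized truncated Buckley–James equation satisfies (8), with $\tau=\|v\|$, $\kappa\in[c,C]$, and $|\hat g-g|=o_p(n^{1/2})$ for some $g\sim N(0,I_d)$.*

## 4. IMPLEMENTATION

Call predictor $j$ *pure noise* if it is independent of the other predictors, $\Sigma_{jj}=1$, $\beta_{0j}=0$, and row $j$ of $\Gamma$ is zero. For such $j$, (2) and (8) give

$$U_j+\kappa\hat\beta_j=\tau\hat g_j,\qquad(\kappa+\lambda_2)|\hat\beta_j|=(\tau|\hat g_j|-\lambda_1)_+. \tag{9}$$

The scale $\tau$ is observed. To estimate $\kappa$, one can append a set $\mathcal N$ of artificial pure-noise predictors, a device that Wu, Boos, and Stefanski (2007) used for tuning. Define

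$$\hat\kappa=\frac{|\mathcal N|\int(\tau|x|-\lambda_1)_+\,d\gamma(x)}{\sum_{j\in\mathcal N}|\hat\beta_j|}-\lambda_2,\qquad\tilde\beta=\hat\beta+\hat\kappa^{-1}\Sigma^{-1}U.$$

This requires knowledge of $\Sigma$, but no slope matrix, density estimate, or resampling.

**Corollary 2.** *In the setting of Corollary 1, let $\mathcal N$ be a nonrandom set of pure-noise predictors.*

*a. Let $\hat p=\gamma\{x\in\mathbb R:|x|>\lambda_1/\tau\}$. If $|\mathcal N|\to\infty$, then*

$$\frac{\#\{j\in\mathcal N:\hat\beta_j\ne0\}-|\mathcal N|\hat p}{\{|\mathcal N|\hat p(1-\hat p)\}^{1/2}}\to_dN(0,1).$$

*b. Suppose that $|\mathcal N|\ge cn$. Then $\hat\kappa-\kappa=O_p(n^{-1/2})$. Let $\mathcal J$ be a nonrandom, nonempty set of zero rows of $\Gamma$ with $\max_{j\in\mathcal J}|(\Sigma^{-1}U)_j|=o_p\{(n/\log n)^{1/2}\}$. The Kolmogorov distance between*

$$\max_{j\in\mathcal J}\frac{\hat\kappa|\tilde\beta_j-\beta_{0j}|}{\tau\{(\Sigma^{-1})_{jj}\}^{1/2}}\qquad\text{and}\qquad\max_{j\in\mathcal J}\frac{|(\Sigma^{-1/2}g)_j|}{\{(\Sigma^{-1})_{jj}\}^{1/2}}$$

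*tends to 0.*

Part b gives asymptotically exact simultaneous intervals and tests. Its condition on $U$ holds if $\mathcal J$ consists of pure-noise predictors. For the LASSO, it also holds if the rows of $\Sigma^{-1}$ have $\ell_1$ norms uniformly $o\{(n/\log n)^{1/2}\}$, because $|U|_\infty\le\lambda_1$.

## 5. REMARKS

The proofs use Gaussian predictors in an essential way. They do not cover nonconvex penalties or augmented weighted estimating functions, which can destroy monotonicity. Condition C.2 excludes the Gehan score with a pure LASSO penalty. For the Buckley–James estimator, we obtain only the weaker approximation of Theorem 3, and only after truncation. We have not optimized the exponent in Theorem 2.

## APPENDIX A: PROOF OF THEOREM 1

We use the Kac–Rice method (Azaïs and Wschebor 2009) and expand an expected determinant over matchings, as did Godsil and Gutman (1981).

Write $z=(u,v)$ and $z^*=(q,w)$. By Minty's theorem, $\omega=z+z^*$ parameterizes the graph by all of $\mathbb R^{d_1+n_1}$. The map $z(\omega)$ is Lipschitz, and its almost everywhere derivative $P$ satisfies $|2P-I|_{\rm op}\le1$.

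Put $K(G)z=(-G^Tv,Gu)$ and $G_\xi=(\bar vg^T-h\bar u^T)/\sqrt n$. The left sides of (5) and (6) are

$$\Psi_G(\omega)=z^*+K(G)z,\qquad\Psi_\xi(\omega)=z^*+K(G_\xi)z.$$

Let $\Pi_u$ and $\Pi_v$ project onto $u^\perp$ and $v^\perp$. Set $\kappa=a\tau/\sigma$, $\nu=b\sigma/\tau$, and $D={\rm diag}(\kappa\Pi_u,\nu\Pi_v)$. The derivative of $z\mapsto K(G_\xi)z$ is $K(G_\xi)+D$, so

$$\nabla\Psi_G=I-P+K(G)P,\qquad\nabla\Psi_\xi=I-P+\{K(G_\xi)+D\}P.$$

Because $K$ is skew-symmetric, (5) is a monotone equation in $z$. So is (6), on the convex set $\{g^Tu>0,\ h^Tv>0\}$. The inverse of a monotone operator has at most one value almost everywhere. Fubini's theorem gives the uniqueness assertion.

Fix a point of differentiability with $u,v\neq0$. For a matrix $G_0$, define

$$\det\big[I-P+\{K(G_0)+{\rm diag}(x\Pi_u,x'\Pi_v)\}P\big]=\sum_{k,l}c_{kl}(G_0)x^kx'^l. \tag{A.1}$$

Suppose first that $P$ is invertible, and use orthonormal bases beginning with $\bar u$ and $\bar v$. Then $c_{kl}$ is $\det P>0$ times a sum of principal minors of $P^{-1}-I+K(G_0)$. The minors delete $k$ indices of $u^\perp$ and $l$ indices of $v^\perp$. This matrix has a positive semidefinite symmetric part, so $c_{kl}\ge0$.

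Now write $G=G_0+G_1$ with $G_1=\Pi_vG\Pi_u$. The two parts are independent, and $\Psi_G(\omega)$ depends only on $G_0$. Each entry of $G_1$ occurs in $K(G_1)$ at two transposed positions with opposite signs. A term of the expanded determinant has nonzero mean only if it uses both positions or neither, and each such transposition contributes $1/n$. Two index sets of size $k$ have $k!$ matchings. Therefore,

$$E(\det\nabla\Psi_G\mid G_0)=\sum_kk!\,n^{-k}c_{kk}(G_0). \tag{A.2}$$

For singular $P$, replace $P$ by $(1-\eta)P+\eta I/2$ and let $\eta\to0$. In particular, both Jacobian determinants are nonnegative.

For $a,b>0$, define

$$L=\sqrt{2\pi n}\,(a+b)\,\frac{\sum_kc_{kk}(G_\xi)(\kappa\nu)^k}{\sum_{k,l}c_{kl}(G_\xi)\kappa^k\nu^l}, \tag{A.3}$$

with $0/0=0$, and set $L=0$ otherwise. The denominator is $\det\nabla\Psi_\xi$. The ratio is at most 1, which gives the stated bound on $L$.

The first row and column of $\sqrt nG_0$ and of $\sqrt nG_\xi$ have the same law, except for the corner entry, which is independent of the rest. This entry is standard normal for $G_0$. For $G_\xi$ it equals $b_1-a_1$, where $a_1=\sqrt na$ and $b_1=\sqrt nb$ are independent standard normal variables.

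Let $\varphi$ be the standard normal density. On the line $b_1-a_1=x$, substitute $p=a_1b_1$, so that $dp=(a_1+b_1)\,da_1$. Then

$$\int_{a_1,b_1>0}\sqrt{2\pi}(a_1+b_1)(a_1b_1)^k\varphi(a_1)\varphi(b_1)\,da_1=\varphi(x)\int_0^\infty p^ke^{-p}dp=k!\,\varphi(x).$$

Since $\kappa\nu=a_1b_1/n$, comparison with (A.2) shows that, for every Borel $F\ge0$,

$$E[F\{\omega,\Psi_G(\omega)\}\det\nabla\Psi_G]=E[F\{\omega,\Psi_\xi(\omega)\}\,L\det\nabla\Psi_\xi].$$

Integrate over $\omega$ and apply the area formula for locally Lipschitz maps. This gives

$$\int E\sum_{\Psi_G(\omega)=\zeta}F(\omega,\zeta)\,d\zeta=\int E\sum_{\Psi_\xi(\omega)=\zeta}L\,F(\omega,\zeta)\,d\zeta,$$

and part a follows. Locally Lipschitz maps preserve null sets. Thus, for almost every $\zeta$, the derivative $P$ also exists at the root of (6) almost surely. Call $\zeta$ *admissible* if it has all these properties.

For part b, take admissible $\zeta_j\to0$. By part a, we can attach to a root of (5) with $u,v\ne0$ a vector $\xi_j$ for which the same point solves (6). Its subprobability density relative to $\gamma$ is $L$.

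On $\Omega$, the inverse of the maximal monotone operator $M+K(G)$ has a nonempty bounded value at 0. It is therefore nonempty, locally bounded, and upper semicontinuous near 0. The joint laws of $G$, the root, and $\xi_j$, restricted to $\Omega$, are consequently tight. In a subsequential limit, (5) holds with $\zeta=0$, and (7) holds with $\kappa,\nu\ge0$. The bound on the density is preserved under weak limits. ∎

## APPENDIX B: PROOF OF THEOREM 2

The idea is that $L$ is asymptotically a Gaussian average of likelihood ratios for an imaginary shift. Averaging over a real shift of the same variance cancels it.

For each $n$, take an admissible $\zeta$ with $|\zeta|\le1$. By C.1 and upper semicontinuity, we may take it so small that, with probability at least $1/2$, (5) has a root whose $c/2$-neighborhood in the graph lies in $\mathcal G$. All bounds below are uniform in such $\zeta$.

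*Step 1: Stability.* Fix $\|\xi\|\le C$. For two points of $\mathcal G$, direct expansion gives

$$\langle\Delta\Psi_\xi,\Delta z\rangle=\mathcal D+\tfrac12(a\tau\sigma'+a'\tau'\sigma)|\Delta\bar u|^2+\tfrac12(b\sigma\tau'+b'\sigma'\tau)|\Delta\bar v|^2.$$

Suppose that $a,b,a',b'\ge c/2$. We have $q/\tau=g-au/\sigma+(\Psi_\xi)_1/\tau$ and $|\Delta a|\le C|\Delta\bar v|$, with analogous relations for $w/\sigma$ and $b$. Condition C.3 therefore yields

$$\|\Delta z\|^2\le C\{\|\Delta\Psi_\xi\|\|\Delta z\|+\|\Delta\Psi_\xi\|^2+\|\Psi_\xi(\omega')\|^2\|\Delta z\|^2\}.$$

The map $K(G_\xi)z$ is Lipschitz in $(z,\xi)$ on this region. Hence, if $\|\Psi_\xi(\omega')\|$ is below a small constant,

$$c\|\Delta\omega\|\le\|\Delta\Psi_\xi\|\le C\|\Delta\omega\|. \tag{B.1}$$

*Step 2: Existence of the sequence root.* Let $\Xi_0$ consist of those $\|\xi\|\le C$ for which (6) has a root with $a,b\ge c$ whose $c/2$-neighborhood lies in $\mathcal G$. Theorem 1a and C.4 give $\gamma(\Xi_0)\ge cn^{-1/2}$.

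Let $\omega_0$ be the root for $\xi_0\in\Xi_0$, and let $\|\xi-\xi_0\|$ be below a small constant. By (B.1) and invariance of domain, the image under $\Psi_\xi$ of a small ball about $\omega_0$ contains a ball of constant $\|\cdot\|$-radius about $\Psi_\xi(\omega_0)$. This ball contains $\zeta$.

Thus a root exists on an open neighborhood $\Xi$ of $\Xi_0$ of constant $\|\cdot\|$-radius. By (B.1), the root is $C$-Lipschitz in $\xi$ there. Gaussian concentration gives $\gamma(\Xi^c)\le e^{-cn}$.

*Step 3: A change of variables.* On $\Xi$, define

$$f=(a\bar u,-b\bar v),\qquad f_+=(a\bar u,b\bar v).$$

These fields are bounded in Euclidean norm and are $Cn^{-1/2}$-Lipschitz. Extend them to the whole space with the same properties, using Kirszbraun's theorem and projection onto a ball. Put

$$\Lambda={\rm tr}\,\nabla f-\xi^Tf,\qquad W=|f|^2+{\rm tr}\{(\nabla f)^2\},$$

and define $\Lambda_+$ from $f_+$ in the same way. Note that $|W|\le C$.

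For real $|s|\le\log n$, the map $\xi\mapsto\xi+sf$ is a bi-Lipschitz bijection. Changing variables and expanding $\log\det(I+s\nabla f)$ gives, for bounded measurable $F$,

$$EF(\xi)=E\big[F(\xi+sf)\exp\{s\Lambda-s^2W/2+O(|s|^3n^{-1/2})\}\big]. \tag{B.2}$$

In particular, $Ee^{s\Lambda}\le Ce^{Cs^2}$, and likewise for $\Lambda_+$. Also, $a+b$ is $Cn^{-1/2}$-Lipschitz. Hence there are a constant $A\in[c,C]$ and a set $\Xi_1\subset\Xi$ of points of differentiability, with $\gamma(\Xi_1^c)=O(1/n)$, on which

$$|\Lambda|+|\Lambda_+|+\sqrt n\,|a+b-A|\le C\log n.$$

*Step 4: The weight.* On $\Xi_1$, put

$$H=P(\nabla\Psi_\xi)^{-1},\qquad N=D^{1/2}HD^{1/2},\qquad J={\rm diag}(I_{d_1},-I_{n_1}).$$

The matrix $H$ is bounded in operator norm by (B.1). Implicit differentiation shows that $\nabla_\xi z$ equals $H\,{\rm diag}(\tau I,\sigma I)$ plus a bounded matrix of rank at most 2. Up to terms of bounded rank and norm $O(n^{-1/2})$, it follows that

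$$\nabla f={\rm diag}(aI/|u|,\,-bI/|v|)\,H\,{\rm diag}(\tau I,\sigma I).$$

The same holds for $f_+$ without the minus sign. Since $\xi^Tf=0$ and $\xi^Tf_+=2ab\sqrt n$, we obtain

$$\begin{aligned}{\rm tr}(JN)&=\sqrt n\Lambda+O(1),\\ {\rm tr}\,N&=2abn+O(\sqrt n\log n),\\ {\rm tr}\{(JN)^2\}&=n(W-a^2-b^2)+O(1).\end{aligned} \tag{B.3}$$

In particular, both diagonal blocks of $N$ have trace at least $cn$.

For any $x$, the pair $(Hx,\ x-\{K(G_\xi)+D\}Hx)$ is tangent to the graph of $M$. If C.2 holds for $u$, this gives

$$x^THx-|D^{1/2}Hx|^2\ge c|(Hx)_u|^2.$$

Summing over the columns $x$ of $D^{1/2}$, we find that

$${\rm tr}\,N-|N|_F^2\ge c|N_{11}|_F^2\ge c({\rm tr}\,N_{11})^2/d_1\ge cn, \tag{B.4}$$

where $|\cdot|_F$ is the Frobenius norm. The case of $v$ is symmetric.

By (A.1), the ratio in (A.3) equals $(2\pi)^{-1}\int_{-\pi}^{\pi}\chi(x)\,dx$, where

$$\chi(x)=\det\{I+(e^{ixJ}-I)N\}.$$

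A $k\times k$ matrix $S$ satisfies $|\det S|^2\le\exp(|S|_F^2-k)$. Therefore, by (B.4),

$$|\chi(x)|\le\exp\{-(1-\cos x)({\rm tr}\,N-|N|_F^2)\}\le e^{-cnx^2}.$$

Consequently, on $\Xi_1$,

$$L=\frac{a+b}{\sqrt{2\pi}}\int_{|s|\le\pi\sqrt n}\chi(s/\sqrt n)\,ds\le C. \tag{B.5}$$

The expansion

$$\log\chi(x)=ix\,{\rm tr}(JN)-\tfrac12x^2[{\rm tr}\,N-{\rm tr}\{(JN)^2\}]+O(n|x|^3)$$

and (B.3) give, for $|s|\le\log n$,

$$\chi(s/\sqrt n)=\exp\{is\Lambda+s^2W/2-A^2s^2/2+O(n^{-1/3})\}. \tag{B.6}$$

*Step 5: Cancellation of the weight.* Let $|F|\le1$, with $F$ 1-Lipschitz in Euclidean norm. For real $t$, define the entire function of $s$

$$\Phi(t,s)=E[F(\xi+tf)\exp(s\Lambda-s^2W/2)].$$

Let $R^2=c_0\log n$, with $c_0$ small. Apply (B.2) to the function $F\{\cdot+t'f(\cdot)\}$, and use $|f(\xi+sf)-f(\xi)|\le C|s|n^{-1/2}$. For real $|s|,|t'|\le3R$, this gives

$$\Phi(t'+s,s)=\Phi(t',0)+O(R^3n^{-1/2}).$$

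Fix $|t|\le R$. The entire function $\Phi(t,s)-\Phi(0,s-t)$ is thus $O(R^3n^{-1/2})$ on the real interval $[-2R,2R]$. It is $O(e^{CR^2})$ on the disk $|s|\le2R$.

Apply the two-constants theorem in each half-disk. Seen from $|s|\le R$, the diameter has harmonic measure bounded below by an absolute constant. For sufficiently small $c_0$, it follows that

$$\Phi(t,is)=\Phi(0,is-t)+O(n^{-c}),\qquad s,t\in[-R,R]. \tag{B.7}$$

Now let $t\sim N(0,A^{-2})$ be independent of $\xi$. By (B.5)–(B.7) and the Gaussian bound on $\chi$,

$$E[L\,I_{\Xi_1}F(\xi+tf)]=\frac{A^2}{2\pi}\iint_{s^2+t^2\le R^2}e^{-A^2(s^2+t^2)/2}\,\Phi(0,is-t)\,ds\,dt+O(n^{-c}).$$

The weight in this integral is radial. By the mean value property, the right side is

$$\Phi(0,0)+O(n^{-c})=EF(\xi)+O(n^{-c}), \tag{B.8}$$

uniformly in $F$.

*Step 6: Conclusion.* As in Appendix A, attach to the root of (5) a vector $\xi^\circ$ with subprobability law $L\gamma$. Taking $F=1$ in (B.8) shows that $P(\xi^\circ\in\Xi_1)=1-O(n^{-c})$.

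Set $\hat\xi=\xi^\circ+tf(\xi^\circ)$. By (B.8), its bounded-Lipschitz distance from $\gamma$ is $O(n^{-c})$. By (6), it has the form (7) up to $O(|\zeta|)$, with

$$\kappa=(a\tau/\sigma)(1+t/\sqrt n),\qquad\nu=(b\sigma/\tau)(1-t/\sqrt n).$$

For fixed $t_0$, (B.2), (B.5), and the Cauchy–Schwarz inequality give

$$P(\hat\xi\in\mathcal E)\le Ce^{Ct_0^2}\gamma(\mathcal E)^{1/2}+P(|t|>t_0)+O(n^{-c}).$$

The quantities $\sigma,\tau,a,b$ are $Cn^{-1/2}$-Lipschitz on $\Xi$. By (B.5), they concentrate at scale $n^{-1/2}$ under the law of $\xi^\circ$.

For each $n$, let $\zeta\to0$ along a subsequence as in Appendix A. These bounds persist, first for open sets and then for Borel sets by regularity. This proves parts b and c. Part a follows from Strassen's coupling theorem, because the Prokhorov distance is at most an absolute multiple of the square root of the bounded-Lipschitz distance (Dudley 2002, chap. 11). ∎

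## APPENDIX C: PROOFS OF THE COROLLARIES

We verify C.1–C.4 conditionally on $\mathcal F$. In case (iii), all constants are uniform over $\mu\in\mathcal I$. Let $\Pi$ project onto the orthogonal complement of the columns of $Z$. We use four facts, each holding with probability tending to 1.

F1. The quantities $|X|_{\rm op}$, $\|e\|$, and $\|y\|$ are at most $C$. The singular values of $Z$ lie in $[c,C]$, and at least $cn$ subjects are complete and uncensored.

F2. Uniformly in $\alpha$, an interval of length $\ell$ contains at most $n\{C\ell+o(1)\}$ coordinates of $e-Z\alpha$.

F3. For a fixed vector $x$ and fixed $\tau\in[c,C]$, the $\|\cdot\|$-distance of $x+\tau\Sigma^{1/2}O_2g$ from the cube $[-\lambda_1,\lambda_1]^d$ is at least $c$. The exceptional probability is at most $e^{-cn}$.

F4. Let $S$ be centered Gaussian with covariance at most $CI_d$. For each $\eta>0$, we have $|\langle S,\beta\rangle|\le\eta\|\beta\|+C_\eta|\beta|_1/n$ for all $\beta$.

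Fact F2 and the lower bound for $Z$ follow from the bounded densities and the uniform law of large numbers for slabs. The rest of F1 is standard. In F3, all but $O(1)$ coordinates have variance at least $c$, so the expected squared distance is at least $c$, and Gaussian concentration applies. Fact F4 follows by truncating the coordinates of $S$.

*Maximality and uniqueness.* To solve $(M+I)(u,v)\ni(\omega_1,\omega_2)$, substitute $v=(I+\psi^{-1})^{-1}(\omega_2+e-Z\alpha)$ into (3). The resulting equation in $(\alpha,u)$ is maximal and strongly monotone. This follows from $\lambda_2>0$ for the EN, and from F1 and the properties of $\psi$ in case (i). Hence $M$ is maximal.

Equation (2) has a unique $\hat\beta$ for the EN. In case (i), a root exists because $\lambda_1|\beta|_1-\beta^TX^T\psi(y-X\beta)>0$ for large $|\beta|$. Its residual is unique by strong monotonicity, and $\hat\beta$ is unique almost surely by the general-position argument of Tibshirani (2013). In cases (ii) and (iii), the map $y\mapsto v$ is monotone and $y$ has a density given $(X,\delta)$. Thus $v$ is almost surely unique as well.

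*Upper bounds.* At a root, with $r=y-X\hat\beta$,

$$\lambda_1|\hat\beta|_1/n+\lambda_2\|\hat\beta\|^2=\langle y-r,v\rangle.$$

In cases (ii) and (iii), each $v_i$ either equals $r_i$ or is bounded. The right side is then at most $\|y\|^2/4+C\|X\hat\beta\|$, so $\|\hat\beta\|\le C$.

In case (i), the identity gives $\|r\|\le C$ and $|\hat\beta|_1\le Cn$. Consider a unit vector $\beta$ for which $|X\beta|$ and $|\beta|_1/\sqrt n$ are both small. By F4 and Gordon's (1988) lower bound for $\Pi G$, the vector $O_2^T\Sigma^{1/2}\beta$ is small. By F1, so is $O_1^T\Sigma^{1/2}\beta$, which is impossible. Hence $|\beta|\le C(|X\beta|+|\beta|_1/\sqrt n)$ for all $\beta$, and again $\|\hat\beta\|\le C$. In all cases, $r,v,q,w$ are also bounded in $\|\cdot\|$.

*Lower bound on $\tau$.* For the EN, small $\|v\|$ forces small $\|\hat\beta\|$. Then $r$ is near $y$, which has the form $e-Z\alpha$. By F2, $\langle v,r\rangle=\rho(r)/n\ge c$ in case (ii), and the uncensored part of $v$ has $\|\cdot\|$-norm at least $c$ in case (iii). Both are contradictions.

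In case (i), small $\|v\|$ forces small $\|r\|$ and $|\hat\beta|_1/n$. Given $\mathcal F$, the vector $X^T\Pi e$ is centered Gaussian, and $\|\Pi e\|\ge c$ by F2. Thus F4 contradicts

$$\langle\Pi e,r\rangle=\|\Pi e\|^2+o_p(1)-\langle X^T\Pi e,\hat\beta\rangle.$$

*Lower bound on $\sigma$.* Each score has the following continuity property. If $\|r-(e-Z\alpha)\|$ is small, then every value of $\psi(r)$ is close in $\|\cdot\|$ to every value of $\psi(e-Z\alpha)$. This is immediate in case (i). In case (ii), F2 shows that only a small fraction of pairs are tied or change order. In case (iii), it follows from F2 because $\mu(x)-(x-B)_+$ is nondecreasing with total variation at most $2B$.

Suppose that $\|\Pi w\|+\lambda_2\|u\|$ is small at a root. Then $r$ is near $e-Z\alpha'$, and $\lambda_2\hat\beta$ is near $\lambda_2(\beta_0+\Sigma^{-1/2}O_1\alpha)$, for some $(\alpha,\alpha')/\sqrt n$ in a fixed finite net. Hence $v$ is near one of finitely many $\mathcal F$-measurable vectors $v_0$ with $\|v_0\|\ge c$. Since $X^Tv-\lambda_2\hat\beta$ lies in the cube, this contradicts F3 applied to $X^Tv_0$. Therefore $\sigma\ge c$, and $\|\Pi w\|\ge c$ in case (i).

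*Conditions C.1–C.3.* Let $\mathcal G$ be the set of graph points satisfying the preceding norm bounds, with relaxed constants. By (4) and F1, $\alpha$ and $r$ are Lipschitz functions of the graph point. This proves C.1, and (4) gives C.2.

In case (i), $\|\Delta v\|^2+\|\Delta r\|^2\le C\mathcal D$ and

$$\sigma=\|\Pi(r-e)\|/\|\Pi(w/\sigma)\|,$$

which gives C.3. For the EN, $\|\Delta\beta\|^2\le C\mathcal D$ and

$$\tau=(\lambda_1|\beta|_1/n+\lambda_2\|\beta\|^2)/\langle\beta,U/\tau\rangle.$$

The numerator is at least $c$, because $u=O_2^T\Sigma^{1/2}\beta$ by D.3. The vector $U/\tau$ is a bounded linear function of $(v/\tau,q/\tau)$. Thus C.3 again holds.

*Condition C.4.* We may assume that $\|\xi\|\le C$. Put $\kappa=a\tau/\sigma$ and $\nu=b\sigma/\tau$. Partition the bounded range of $(\sigma,\tau,\kappa,\nu,\alpha/\sqrt n,Z^Tv/\sqrt n)$ into finitely many cells of small diameter $\eta$, and fix a cell. Let $\mathcal B_a$ and $\mathcal B_b$ be the sets of $\xi$ that admit a point as in C.4 in this cell, with $a\le\eta$ and $b\le\eta$, respectively. Select such points measurably.

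Draw independent $\xi^0,\xi^1,\xi^2$. For $j\ne k$, the products $\langle g^j,u^k\rangle$ and $\langle h^j,v^k\rangle$ are at most $\eta$ in absolute value, except with exponentially small probability. Below, the scalars are those attached to $\xi^0$.

If $\xi^0,\xi^1\in\mathcal B_b$, then (3) and (6) give

$$\kappa\|\Delta u\|^2+\langle\Delta\beta,\Delta U\rangle\le C\eta.$$

Thus $\kappa\|\Delta u\|+\lambda_2\|\Delta\beta\|\le C\sqrt\eta$. The point $U^1-\lambda_2\beta^1$ of the cube is then within $C\sqrt\eta$ of $x+\tau\Sigma^{1/2}O_2g^1$, where $x$ depends only on $\xi^0$. For small $\eta$, F3 shows that $\gamma(\mathcal B_b)^2$ is exponentially small.

If all three draws lie in $\mathcal B_a$, then each pair satisfies

$$\nu\|\Delta v\|^2+\langle\Delta v,\Delta r\rangle\le C\eta.$$

Hence $\|r^k-x-\sigma h^k\|\le C\sqrt\eta$ for $k=1,2$, where $\|x\|\le C$ and $x$ depends only on $\xi^0$. We claim that this forces $\langle v^1-v^2,r^1-r^2\rangle\ge c$, except with exponentially small probability.

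In cases (i) and (iii), the claim follows from strong monotonicity on a fixed set of $cn$ coordinates. In case (ii), convexity bounds the product below by

$$2n^{-1}[\rho(r^1)+\rho(r^2)-2\rho\{(r^1+r^2)/2\}].$$

This expression is Lipschitz in $\|\cdot\|$. Its mean at $r^k=x+\sigma h^k$ is at least $c$, because $cn^2$ pairs have $\delta_i=1$ and $|x_i|,|x_j|\le C$. Gaussian concentration proves the claim. For small $\eta$, it follows that $\gamma(\mathcal B_a)^3$ is exponentially small, and C.4 holds.

*Proof of Corollary 1.* The bounds in Theorem 2 depend only on the constants in its conditions, so it applies given $\mathcal F$. Let $\hat\xi_1$ be the first block of (7). Then

$$O_2^T\{\Sigma^{-1/2}U+\kappa\Sigma^{1/2}(\hat\beta-\beta_0)\}=\tau\hat\xi_1.$$

Set $\hat g=O_2\hat\xi_1+O_1g_0$, with $g_0$ an independent standard normal vector. The columns of $\Sigma^{-1/2}O_1$ span those of $\Gamma$, which gives (8). ∎

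*Proof of Corollary 2.* By (9), predictor $j\in\mathcal N$ is selected exactly when $|\hat g_j|>\lambda_1/\tau$. The standardized empirical process of these $|\hat g_j|$ is asymptotically equicontinuous by contiguity. Its convolution with a fixed smooth kernel is a Lipschitz function of $\hat g$, and so agrees up to $o_p(1)$ with the same convolution for $g$. The two processes therefore agree uniformly up to $o_p(1)$ on compact subsets of $(0,\infty)$. Since $\tau$ concentrates given $\mathcal F$, part a follows from the binomial central limit theorem.

Summing (9) over $\mathcal N$ gives $\hat\kappa-\kappa=O_p(n^{-1/2})$. By (8), the two maxima in part b then differ by $o_p\{(\log n)^{-1/2}\}$. The Gaussian maximum falls in an interval of length $\ell$ with probability at most $C\ell\sqrt{\log n}$ (Chernozhukov, Chetverikov, and Kato 2015). This proves part b. ∎

## APPENDIX D: PROOF OF THEOREM 3

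Let $(\hat\beta,r,v)$ be a root. Each $v_i$ equals $r_i$ or lies in $[-B,B]$, so the upper bounds of Appendix C apply. By the definition of a root, there is a convex combination $\bar\mu\in\mathcal I$ of functions $\mu_{\tilde r}$, with $|\tilde r-r|\le1/n$, such that each censored subject satisfies

$$\bar\mu(r_i-1/n)-1/n\le v_i\le\bar\mu(r_i+1/n)+1/n.$$

Fix a small $\eta>0$. Choose a finite subset of $\mathcal I$, of size $k_\eta$, whose filled graphs approximate every filled graph in $\mathcal I$ within $\eta$ over $[-1/\eta-1,\infty)$. Let $\mu'$ be an element approximating $\bar\mu$, and let $(\beta',r',v')$ be the root for its imputation score. Corollary 1 holds simultaneously for this finite set.

At most $C\eta^2n$ residuals lie below $-1/\eta$. Thus $(r,v)$ is within $\|\cdot\|$-distance $C\eta$ of the graph of the score for $\mu'$. Monotonicity gives

$$\lambda_2\|\hat\beta-\beta'\|^2\le-\langle v-v',r-r'\rangle\le C\eta.$$

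Hence $|r_i-r_i'|\le\eta^{1/4}$ for all but $C\eta^{1/2}n$ subjects.

For uncensored subjects, (3) and (7) give

$$(1+\nu)r_i'=e_i-(Z\alpha)_i+\sigma\hat h_i,$$

where $\hat h$ is the second block of (7). Put $\ell=3\eta^{1/4}$. By contiguity and the uniform law of large numbers, with probability tending to 1 at least $cn$ of these residuals exceed $B+3$, and any interval of length $4\ell$ contains at most $C\ell n$ of them. The constants do not depend on $\eta$. The same statements hold for each $\tilde r$, with $B+2$ and $2\ell$ in place of $B+3$ and $4\ell$.

For $x\le B+1$, the Kaplan–Meier probability $p$ of $(x-\ell,x+\ell]$, conditional on exceeding $x-\ell$, is therefore at most $C\ell$. Also,

$$\hat m_{\tilde r}(x-\ell)\ge(1-p)\hat m_{\tilde r}(x+\ell)+p(x-\ell).$$

After truncation and averaging, this yields

$$\bar\mu(x+\ell)-\bar\mu(x-\ell)\le C\ell(1+|x|).$$

The bound is trivial for $x>B+1$.

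For censored subjects outside the exceptional sets, both $v_i$ and $v_i'$ lie in $[\bar\mu(r_i-\ell)-\ell,\ \bar\mu(r_i+\ell)+\ell]$. On the exceptional sets, $|v_i-v_i'|\le2B+|r_i-r_i'|$. Consequently,

$$\|v-v'\|+\|\hat\beta-\beta'\|\le C\eta^{1/4}.$$

Use the $\kappa$ and $\theta$ attached to $\mu'$ to define $\hat g$ by (8). Then $\|\hat g-g'\|\le C\eta^{1/4}+o_p(1)$, where $g'$ is selected from $k_\eta$ standard normal vectors. The density of $g'$ relative to $\gamma$ is at most $k_\eta$. Talagrand's (1996) inequality bounds the squared Wasserstein distance to $\gamma$ by twice the relative entropy. It therefore provides $g\sim\gamma$ with $E|g'-g|^2\le2\log k_\eta$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
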